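\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\title{\bf An integral test for almost sure exponential stabilization of nonlinear systems by L\'evy noise via discrete-time state feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.} Call a scalar L\'evy process $L$ \emph{universal} if every exponentially controllable system $\dot x=f(x)+Bu$ with globally Lipschitz $f$ can be exponentially stabilized, almost surely and in a small moment, at any rate below its open-loop rate, by the noise term $BK(x(\lfloor t/\tau\rfloor\tau))dL(t)$ alone, with $K$ Borel and $\tau$ small. Under a regularity condition on the L\'evy measure, which stable and tempered stable processes satisfy, we prove that $L$ is universal if and only if $\int_1^\infty p^*(\theta)\,d\theta/\theta=\infty$. Here $p^*(\theta)$ is the supremum of the orders $p\le1$ for which some gain $b$ makes $dX=\theta X\,dt+bX\,dL$ exponentially stable in the $p$th moment. If the integral converges, an exponentially controllable planar system has almost surely unbounded paths, from a half-plane of initial values, under every locally bounded predictable control. This can happen for a noise that stabilizes every fully actuated Lipschitz system. Without the regularity condition, we prove that a L\'evy process with a finite moment of positive order is universal if it has a Gaussian part or if its L\'evy measure satisfies $\limsup_{r\downarrow0}r\,\nu(|z|>r)=\infty$. The Cauchy process shows that this growth condition is sharp.

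\section{Introduction}

A noise whose intensity depends on the state can do the work of a controller. If the term $bx\,dW$, with $W$ a Brownian motion, is added to the unstable equation $dx=\theta x\,dt$, the mean of the solution is unchanged, but its sample Lyapunov exponent drops to $\theta-b^2/2$. Stabilization by noise in higher dimensions has been studied by Arnold et al.\ \cite{ACW}, Mao \cite{Mao94} and Appleby et al.\ \cite{AMR}, among others. Brownian noise has also been used to assist a deterministic feedback (see, e.g., Nishimura \cite{Nish}, Elamvazhuthi \cite{Elam}).

A digital controller sees the state only at the times $0,\tau,2\tau,\ldots$, so at time $t$ it must work with $x(\delta_t)$, where $\delta_t=\lfloor t/\tau\rfloor\tau$. Mao \cite{Mao16} proved that Brownian stabilization survives this restriction when $\tau$ is small. Wen et al.\ \cite{Wen} found the exact range of $\tau$ for the scalar equation, and Sun et al.\ \cite{Sun} obtained stabilization with high probability under local assumptions on the coefficients.

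For noise with jumps, sufficient conditions for stabilization were given by Applebaum and Siakalli \cite{AS}. Zhang \cite{Zhang} used fractional moments to stabilize
\begin{align}\label{scalar}
dx(t)=\theta x(t)dt+bx(\delta_t)dL(t),
\end{align}
where $L$ is $\alpha$-stable with $1<\alpha<2$. Zhang et al.\ \cite{ZLS} treated continuously observed multi-dimensional systems with symmetric stable noise. For scalar systems in discrete time, the stabilizing power of a given multiplicative noise is measured by the control capacity of Ranade and Sahai \cite{RS}. The multi-dimensional criteria in \cite{Mao16,ZLS} require the noise coefficient $g$ to satisfy $|x^\top g(x)|\ge c|x|^2$. This is impossible when there are fewer inputs than states.

In this paper we fix a scalar L\'evy process $L$ and consider
\begin{align}\label{model}
dx(t)=f(x(t))dt+BK(x(\delta_t))dL(t),\qquad x(0)=x_0\in\R^d,
\end{align}
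where $f$ is globally Lipschitz, $f(0)=0$, $B$ is any constant $d\times m$ matrix, and the Borel map $K:\R^d\to\R^m$ is to be designed. We ask which noises can replace deterministic control altogether. That is, for which $L$ can \eqref{model} be stabilized whenever $\dot x=f(x)+Bu$ can be steered to the origin exponentially fast? We call such a noise universal.

The answer can be read off from the scalar equation. Let $p^*(\theta)$ be the supremum of the orders $p\le 1$ for which the continuously observed version of \eqref{scalar} can be made exponentially stable in the $p$th moment. Under a regularity condition on the L\'evy measure $\nu$ (Definition \ref{regular}), Theorem \ref{main} states that $L$ is universal if and only if
\begin{align}\label{test}
\int_1^\infty p^*(\theta)\frac{d\theta}{\theta}=\infty .
\end{align}
If \eqref{test} fails, a piecewise linear planar system cannot be stabilized even by a continuously observing controller with memory. In contrast, for fully actuated systems it is enough that $p^*(\theta)>0$ for all $\theta$ (Remark \ref{full}). The Cauchy process with its large jumps removed satisfies this weaker condition and fails \eqref{test}. Theorem \ref{active} needs no regularity. It shows that a L\'evy process with a finite moment of positive order is universal if it has a Gaussian part or if $\limsup_{r\downarrow0}r\,\nu(|z|>r)=\infty$, whatever its drift and skewness.

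The difficulty is that $p^*(\theta)$ may tend to zero, so that no fixed fractional moment works at all gains. We make the state follow an open-loop trajectory. The tracking error makes rare large excursions, which disturb the unactuated coordinates unless they are traversed quickly. The gain must therefore grow with the error. At a gain that gives speed $\theta$, the noise tolerates convexity of order $p^*(\theta)$ in a Lyapunov function of the logarithm of the error, and \eqref{test} says that the total convexity available is infinite.

Several tools are classical. Tracking a guide trajectory and regularizing by an infimum come from Krasovskii and Subbotin \cite{KS} and Clarke et al.\ \cite{CLSS}. The link between sample and moment exponents goes back to Arnold \cite{Arn}, and the comparison of drift with variance is in the spirit of Lamperti \cite{Lam}. Lemma \ref{ref} is a chattering argument, and \eqref{carleman} is a real-variable form of Carleman's formula.

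\section{Preliminaries}

In this section we fix the definitions and collect some estimates for L\'evy processes. See Sato \cite{Sato} for background. The process $L$ is a c\`adl\`ag L\'evy process relative to a filtration satisfying the usual conditions. Its generator is
\begin{align*}
\cA U(y)=\mu_0U'(y)+\frac{\sigma_0^2}{2}U''(y)+\int\big[U(y+z)-U(y)-zU'(y)1_{\{|z|\le1\}}\big]\nu(dz).
\end{align*}
We use $\cA U(0)$ whenever $U$ is $C^2$ near $0$ and the integral exists. If $U_1\ge U_2$ and $U_1(0)=U_2(0)$, then $\cA U_1(0)\ge\cA U_2(0)$. Throughout the paper we assume that
\begin{align}\label{moment}
\int_{|z|>1}|z|^q\nu(dz)<\infty\quad\text{for some }q\in(0,1),
\end{align}
that is, $\E|L(1)|^q<\infty$. Let $\ell$ be a Lipschitz constant of $f$, let $Q$ be the orthogonal projection onto the range of $B$, and let $P=I-Q$. Equation \eqref{model} is solved path by path:
\begin{align*}
x(t)=x(k\tau)+\int_{k\tau}^tf(x(s))ds+BK(x(k\tau))\big(L(t)-L(k\tau)\big),\quad k\tau\le t\le(k+1)\tau .
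\end{align*}
The letter $C$ denotes constants that may change from line to line.

\begin{definition}
The pair $(f,B)$ is \emph{exponentially controllable at rate} $\lambda_0>0$ if there is $M$ such that, for every $x_0$, some locally integrable $u$ gives a solution of $\dot\xi=f(\xi)+Bu$, $\xi(0)=x_0$, with $|\xi(t)|\le Me^{-\lambda_0t}|x_0|$ for all $t\ge0$.
\end{definition}

\begin{definition}
We say that $L$ \emph{stabilizes} $(f,B)$ \emph{at rate} $\lambda>0$ if there are a Borel map $K$ with $|K(x)|\le C|x|$ and numbers $p,\tau^*>0$ such that, for each $\tau\in(0,\tau^*)$, the solution of \eqref{model} satisfies
\begin{align}\label{stab}
\E\Big[\sup_{t\ge0}e^{p\lambda t}|x(t)|^p\Big]\le C_\tau|x_0|^p,\qquad x_0\in\R^d .
\end{align}
In particular, $\limsup_{t\to\infty}t^{-1}\log|x(t)|\le-\lambda$ a.s. We call $L$ \emph{universal} if, whenever a pair $(f,B)$ in any dimension is exponentially controllable at rate $\lambda_0$, $L$ stabilizes it at every rate $\lambda\in(0,\lambda_0)$.
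\end{definition}

For $b\in\R$, put $\Delta_b(z)=\log|1+bz|$ and
\begin{gather*}
\cG_bG(h)=\cA[G(h+\Delta_b)](0),\qquad \gamma(b)=\cA\Delta_b(0),\qquad \psi_p(b)=\cA[e^{p\Delta_b}](0),\\
w(b)=\sigma_0^2b^2+\int\min\{\Delta_b^2,1\}\,d\nu .
\end{gather*}
If $dX(t)=\theta X(t)dt+bX(t-)dL(t)$ and $X(0)=1$, then $\E|X(t)|^p=e^{(p\theta+\psi_p(b))t}$. Accordingly, with $\sup\emptyset=0$, we set
\begin{align*}
p^*(\theta)=\sup\{p\in(0,1]:\ p\theta+\psi_p(b)<0\text{ for some }b\in\R\},\qquad\theta>0 .
\end{align*}
This function is nonincreasing.

\begin{definition}\label{regular}
The process $L$ is \emph{regular} if there are $a\in(0,1)$ and $C$ such that
\begin{align}\label{reg}
\int_{|\Delta_b|>1}e^{a|\Delta_b|}d\nu\le C(1+w(b))\qquad\text{for all }b\in\R .
\end{align}
\end{definition}

Taking $b=1$ shows that regularity implies \eqref{moment}. The next lemma covers Brownian motion and all stable, tempered stable and truncated stable processes of index $\alpha\in(0,2)$, with any drift.

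\begin{lemma}\label{suff}
Suppose that $\nu$ has a density $n$ and that, for some $c,C>0$, we have $|z|^{1+c}n(z)\le C|z'|^{1+c}n(z')$ whenever $0<z'/z\le1$. Then $L$ is regular.
\end{lemma}

\begin{proof}
For $b\ne0$, the image of $\nu$ under $z\mapsto u=bz$ has a density $n_b$ with the same property. We have $|\log|1+u'||\ge\log\frac54$ for $\frac14\le|u'|\le\frac12$. Averaging over such $u'$ of the same sign as $u$ gives $n_b(u)\le Cw(b)|u|^{-1-c}$ for $|u|>\frac12$. Since $|\Delta_b|>1$ forces $|u|>\frac12$, \eqref{reg} holds for any $a<\min\{c,1\}$.
\end{proof}

\begin{lemma}\label{kernel}
Let $L$ be regular. There are a constant $C_0$ and positive measures $m_b$ on $\R$ with
\begin{align}\label{mb}
m_b([-1,1])\ge\frac{w(b)}2,\qquad\int e^{a|t|}m_b(dt)\le C_0(1+w(b)),
\end{align}
such that, for every $G\in C^2(\R)$ with $G''$ bounded or nonnegative,
\begin{align}\label{rep}
\cG_bG(h)=\gamma(b)G'(h)+\int G''(h+t)m_b(dt).
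\end{align}
Moreover, for every $\theta>0$:

(i) if $p^*(\theta)>0$, then $\gamma(b)\le-\theta-\frac1{4e}p^*(\theta)w(b)$ for some $b$;

(ii) $p^*(\theta)\ge\min\Big\{a,\dfrac{-\gamma(b)-\theta}{C_0(1+w(b))}\Big\}$ for every $b$.
\end{lemma}

\begin{proof}
Let $m_b$ have an atom of mass $\sigma_0^2b^2/2$ at $0$, and elsewhere the density
\[
\int|\Delta_b-t|\,1_{\{t\text{ lies between }0\text{ and }\Delta_b\}}\,d\nu .
\]
Taylor's formula gives \eqref{rep}. A jump $\Delta_b$ contributes at least $\frac12\min\{\Delta_b^2,1\}$ to $m_b([-1,1])$, and it contributes $a^{-2}(e^{a|\Delta_b|}-1-a|\Delta_b|)$ to the exponential moment. Thus \eqref{reg} gives \eqref{mb}. Applying \eqref{rep} to $G(h)=e^{ph}$, we obtain
\begin{align*}
\psi_p(b)&\ge p\gamma(b)+\frac{p^2}{2e}w(b),&&0<p\le1,\\
\psi_p(b)&\le p\gamma(b)+C_0p^2(1+w(b)),&&0<p\le a.
\end{align*}
For (i), use the first inequality with $p>p^*(\theta)/2$ and $b$ such that $p\theta+\psi_p(b)<0$. For (ii), suppose that $p^*(\theta)<a$. Then $p\theta+\psi_p(b)\ge0$ for $p\in(p^*(\theta),a]$. Use the second inequality and let $p\downarrow p^*(\theta)$.
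\end{proof}

Write $L^*_\tau=\sup_{t\le\tau}|L(t)|$ and $\varpi(y)=\int_0^y\min\{1,s^{q-1}\}ds$. The function $\varpi$ is subadditive, and $\log(1+y)\le\varpi(y)\le\min\{y,y^q/q\}$.

\begin{lemma}\label{small}
As $\tau\downarrow0$, the following hold.

(i) $\E\min\{(L^*_\tau)^2,(L_\tau^*)^q\}=O(\tau)$, and $\E\varpi(c\tau L^*_\tau)=o(\tau)$ for each $c>0$.

(ii) Let $g\in C^2[0,\infty)$ be constant near $0$, with $|g'|\le C\varpi'$ and $g''$ bounded. For fixed $b$, put $U_s(y)=g(s|1+by|)$. Then $\cA U_s(0)$ is continuous in $s$, and
\[
\E U_s(L(\tau))=g(s)+\tau\cA U_s(0)+o(\tau)
\]
uniformly for $s$ in bounded sets.
\end{lemma}

\begin{proof}
Write $L=L_1+L_2$, where $L_2$ is the sum of the jumps of size larger than one. Doob's inequality gives $\E\sup_{t\le\tau}|L_1(t)|^2=O(\tau)$. Subadditivity of $y^q$ and \eqref{moment} give $\E\sup_{t\le\tau}|L_2(t)|^q=O(\tau)$. This proves the first estimate. Splitting according to whether $L_\tau^*\le1$, we then get $\E\varpi(c\tau L^*_\tau)=O(\tau^{3/2})+O(\tau^{1+q})$.

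For bounded $s$, the functions $U_s'$ and $U_s''$ are bounded and jointly continuous in $(s,y)$, and $|U_s(y+z)-U_s(y)|\le C|z|^q$. Hence $\cA U_s(y)$ is bounded and jointly continuous. Now (ii) follows from Dynkin's formula $\E U_s(L(\tau))=g(s)+\int_0^\tau\E\cA U_s(L(t))dt$, which applies because $\E(L^*_\tau)^q<\infty$.
\end{proof}

\begin{lemma}[Brown and Purves {\cite[Corollary 1]{BP}}]\label{select}
Let $D$ be a Borel subset of a product of two Euclidean spaces, with $\sigma$-compact sections $D_x$. Let $F:D\to\R$ be Borel and lower semicontinuous on each section. Then the set of $x$ for which $F(x,\cdot)$ attains its infimum on $D_x$ is Borel, and on this set a minimizer can be chosen as a Borel function of $x$.
\end{lemma}

\section{Almost sure exponential stabilization}

In this section we reduce universality to the existence of a function of one variable, construct that function, and then prove the main theorems.

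Given positive numbers $\lambda_1,T,M_1$, a \emph{reference path} is a Lipschitz map $\xi:[0,T+1]\to\R^d$ such that
\begin{align*}
P\dot\xi=Pf(\xi)\ \text{ and }\ |\dot\xi|\le M_1|\xi(0)|\ \text{ a.e.},\qquad|\xi(t)|\le e^{-\lambda_1t}|\xi(0)|\ \text{ for }t\in[T,T+1].
\end{align*}

\begin{lemma}\label{ref}
Suppose that there is $M\ge1$ such that every $x_0$ admits a measurable path $\xi$ with
\begin{align}\label{weak}
P\xi(t)=Px_0+\int_0^tPf(\xi(s))ds,\qquad|\xi(t)|\le Me^{-\lambda_0t}|x_0|,\qquad t\ge0.
\end{align}
Then for each $\lambda_1\in(0,\lambda_0)$ there are $T,M_1$ such that every point is the initial point of a reference path.
\end{lemma}

\begin{proof}
Choose an integer $T\ge1$ with $Me^{-\lambda_0T}\le\frac12e^{-\ell-\lambda_1(T+1)}$. We may assume $r=|x_0|>0$. Put $\zeta=P\xi$ and $v=Q\xi$, and let $n$ be a large integer. Round $v$ to an $r/n$-net of the ball of radius $Mr$ in the range of $B$. The size $N_n$ of the net does not depend on $r$. On each interval $[i/n,(i+1)/n)\subset[0,T]$, rearrange the rounded function into a step function $v_1$ with at most $N_n$ pieces. This does not change the integral of $f(\zeta(i/n)+\cdot)$ over the interval. Since $\zeta$ is $\ell Mr$-Lipschitz,
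\begin{align}\label{chatter}
\sup_{t\le T}\Big|\int_0^t[f(\zeta+v_1)-f(\zeta+v)]ds\Big|\le\frac{Cr}n,
\end{align}
where $C$ depends only on $\ell,M,T$.

Set $v_1=Qx_0$ at negative times, redefine $v_1=0$ on $[T-\delta,T]$, and let $v_2(t)=\delta^{-1}\int_{t-\delta}^tv_1ds$. Then $v_2$ is $2Mr/\delta$-Lipschitz, $v_2(0)=Qx_0$ and $v_2(T)=0$. It differs from the original $v_1$ on a set of measure at most $(nN_nT+2)\delta$. Thus \eqref{chatter} holds for $v_2$, with a larger $C$, if $\delta=n^{-1}(nN_nT+2)^{-1}$.

Let $\dot\zeta_2=Pf(\zeta_2+v_2)$ and $\zeta_2(0)=Px_0$. By Gronwall's inequality, $|\zeta_2-\zeta|\le Ce^{\ell T}r/n$ on $[0,T]$. For $n$ large, independently of $x_0$, we get $|\zeta_2(T)|\le e^{-\ell-\lambda_1(T+1)}r$. The path $\zeta_2+v_2$, continued on $[T,T+1]$ by the flow of $f$, is a reference path for some $M_1$ independent of $x_0$.
\end{proof}

We shall use functions $G\in C^2(\R)$ satisfying
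\begin{align}\label{shape}
G=0\text{ on }(-\infty,-C_*],\quad0\le G'(h)\le C_*e^{qh},\quad|G''|\le C_*,\quad\lim_{h\to\infty}G'(h)=\infty .
\end{align}
We set $G(-\infty)=0$, so that $\cG_bG$ is finite whether or not $L$ is regular.

\begin{lemma}\label{transfer}
Suppose that there is $C_*$ such that, for every $\Theta>0$, some $G$ satisfies \eqref{shape} and
\begin{align}\label{speed}
\inf_{b\in\R}\cG_bG(h)<-\Theta e^h\qquad\text{for all }h\ge0 .
\end{align}
Then $L$ is universal.
\end{lemma}

\begin{proof}
Let $(f,B)$ be exponentially controllable at rate $\lambda_0$, and let $0<\lambda<\lambda_3<\lambda_2<\lambda_1<\lambda_0$. Since $PB=0$, \eqref{weak} holds. Take $T,M_1$ from Lemma \ref{ref}, and put $N(t)=e^{(\lambda_1+\ell)(T+1-t)}$.

Let $\xi$ be a reference path, $t_0\in[0,T+1]$ and $A>0$. We call the triple $(\xi,t_0,A)$ \emph{admissible for} $x$ if
\begin{align*}
A\ge e^{-\lambda_1t_0}|\xi(0)|+N(t_0)|P(x-\xi(t_0))|,
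\end{align*}
and we call $s=|Q(x-\xi(t_0))|/A$ its \emph{relative error}. There is $C_1$ such that every admissible triple satisfies
\begin{align}\label{size}
|\dot\xi|\le C_1A,\qquad|x|\le(C_1+s)A .
\end{align}

\emph{Step 1: one sampling interval.} Let $(\xi,t_0,A)$ be admissible for $x_0$, with $t_0\le T$ and relative error $s$. Let $\tau\le1$, $b\in\R$, $Y=|b|sL^*_\tau$, and
\begin{align*}
x(t)=x_0+\int_0^tf(x(r))dr+bL(t)\,Q(x_0-\xi(t_0)),\qquad t\le\tau .
\end{align*}
Put $y(t)=x(t)-\xi(t_0+t)$. Gronwall's inequality gives $|x(t)|\le e^\ell(C_1+s+Y)A$. Since $Qy(t)-(1+bL(t))Qy(0)$ is the integral of $Q(f(x)-\dot\xi)$,
\begin{align*}
|Qy(t)|/A\le s|1+bL(t)|+C\tau(1+s+Y)\le C'(s+Y+\tau).
\end{align*}
The derivative of $Py$ is $P(f(x)-f(\xi))$, so
\[
|Py(\tau)|\le e^{\ell\tau}\Big(|Py(0)|+\ell\int_0^\tau|Qy(t)|dt\Big).
\]
Also $N(t_0+\tau)=e^{-(\lambda_1+\ell)\tau}N(t_0)$. It follows that $(\xi,t_0+\tau,A')$ is admissible for $x(\tau)$, with relative error $s'$, where
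\begin{align}\label{step}
A'=e^{-\lambda_1\tau}A\big[1+C_2\tau(s+Y+\tau)\big],\qquad s'\le s|1+bL(\tau)|+C_2\tau(1+s+Y).
\end{align}
The constant $C_2\ge1$ depends only on $\ell,\lambda_1,T,M_1$.

\emph{Step 2: the feedback.} Fix $\varepsilon>0$ with $3C_2\varepsilon<\min\{1,\lambda_1-\lambda_2\}$. There is $\eta>0$, depending only on $\varepsilon,q,C_*$, such that for every $G$ satisfying \eqref{shape} the function $g(s)=\eta G(\log(s/\varepsilon))$ satisfies $0\le g'\le\varepsilon\varpi'$. Take the $G$ that corresponds to $\Theta=1/\eta$. Then Lemma \ref{small}(ii) applies to $g$, and $g(s)-\log s\to\infty$ as $s\to\infty$. Choose $s_1>\varepsilon$ such that $g(s)>\log(C_1+s)$ for $s>s_1$.

By \eqref{speed}, continuity and compactness, there is a Borel function $b(s)$ on $[\varepsilon,s_1]$, taking finitely many values, such that
\begin{align}\label{gain}
\E g\big(s|1+b(s)L(\tau)|\big)-g(s)\le-\frac{s\tau}\varepsilon+o(\tau)
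\end{align}
uniformly on $[\varepsilon,s_1]$. Put $b(s)=0$ for $s<\varepsilon$.

Call $\log A+g(s)$ the \emph{cost} of an admissible triple. For $x\ne0$, let $V(x)$ be the infimum of the costs of the triples admissible for $x$ with $t_0\le T$, and let $V(0)=-\infty$. Allowing $t_0\in(T,T+1]$ does not lower this infimum. Indeed, for such a triple the point $x'=\xi(t_0)+P(x-\xi(t_0))$ satisfies $|x'|\le A$. If $\xi'$ is a reference path starting at $x'$, then $(\xi',0,A)$ is admissible for $x$ and has the same relative error.

A reference path starting at $x$, with $t_0=0$ and $A=|x|$, has cost $\log|x|$. Together with \eqref{size}, this gives
\begin{align}\label{V}
\log|x|-C\le V(x)\le\log|x| .
\end{align}
It also follows from \eqref{size} that a triple of cost at most $\log|x|$ has $s\le s_1$ and $|x|/(C_1+s_1)\le A\le|x|$.

Admissibility and cost depend on the triple only through $(|\xi(0)|,\xi(t_0),t_0,A)$. By the Arzel\`a--Ascoli theorem, the first three entries range over a closed set. Hence the infimum is attained, and by Lemma \ref{select} these four entries of a minimizing triple can be chosen as Borel functions of $x\ne0$. With $B^+$ the pseudoinverse of $B$, define
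\begin{align*}
K(x)=b(s)B^+Q(x-\xi(t_0)),\qquad K(0)=0 .
\end{align*}
Then $|K(x)|\le C|x|$. On $[0,\tau]$, the solution of \eqref{model} is the process of Step 1 with $b=b(s)$.

\emph{Step 3: decrease of $V$.} Let $x_0\ne0$. From now on, constants do not depend on $x_0$ or on $\tau\le1$. By \eqref{step} and the properties of $\varpi$, we have $V(x(\tau))-V(x_0)\le Z$, where
\begin{align*}
Z=-\lambda_1\tau+C_2\tau(2s+\varepsilon+\tau)+2\varpi(C_2\tau Y)+g\big(s|1+b(s)L(\tau)|\big)-g(s).
\end{align*}
If $s<\varepsilon$, then $Z\le(-\lambda_1+3C_2\varepsilon+C_2\tau)\tau$. If $s\ge\varepsilon$, then $2C_2s\le s/\varepsilon$, so \eqref{gain} and Lemma \ref{small}(i) give $\E Z\le(-\lambda_1+C_2\varepsilon)\tau+o(\tau)$. Thus there is $\tau^*\in(0,1]$ such that $\E Z\le-\lambda_2\tau$ for all $x_0\ne0$ and $\tau<\tau^*$.

By Gronwall's inequality,
\begin{align}\label{between}
\sup_{t\le\tau}|x(t)|\le C|x_0|(1+L^*_\tau).
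\end{align}
In view of \eqref{V}, there is $C_3>0$ such that
\[
V(x(\tau))-V(x_0)\le\bar Z:=\min\{Z,\,C_3+\log(1+L^*_\tau)\}.
\]
Since $Z\ge-C$ and $|Z|\le C(\tau+L^*_\tau)$, we have for all $p\le q/2$
\[
\bar Z^2e^{p|\bar Z|}\le C\tau^2+C\min\{(L^*_\tau)^2,(L^*_\tau)^q\}.
\]
The inequality $e^y\le1+y+y^2e^{|y|}$ and Lemma \ref{small}(i) now give, for a small $p$ independent of $\tau$,
\begin{align*}
\E e^{pV(x(\tau))}\le(1-p\lambda_2\tau+Cp^2\tau)e^{pV(x_0)}\le e^{-p\lambda_3\tau}e^{pV(x_0)} .
\end{align*}

\emph{Step 4: iteration.} The sequence $x(k\tau)$ is a Markov chain for which $0$ is absorbing. By Step 3 and \eqref{V}, $\E|x(k\tau)|^p\le Ce^{-p\lambda_3k\tau}|x_0|^p$. By \eqref{between} and independence of increments, the same bound holds for $\E\sup_{k\tau\le t\le(k+1)\tau}|x(t)|^p$, with a larger $C$. Multiplying by $e^{p\lambda(k+1)\tau}$ and summing over $k$ yields \eqref{stab}.
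\end{proof}

We next build $G$ as a sum of smoothed corners. A convex corner is felt at all greater heights through the downward jumps. To cancel this effect, we give each corner a small concave tail.

\begin{lemma}\label{ladder}
Let $L$ be regular. There is $C_*$, depending only on $L$ and $q$, with the following property. Suppose that $1\ge k_1\ge k_2\ge\cdots>0$, $\sum_jk_j=\infty$, $\theta_j\ge0$, and
\begin{align*}
\gamma(b_j)\le-\theta_j-k_jw(b_j),\qquad j\ge1 .
\end{align*}
Then some $G$ satisfies \eqref{shape} and $\cG_{b_j}G(h)\le C_*-\theta_j$ for all $j\ge1$ and $h\in[j-1,j]$.
\end{lemma}

\begin{proof}
Let $\chi_1\le2$ be a continuous probability density supported in $[-1,0]$. Let $\chi_2$ be a continuous probability density supported in $[-2,\infty)$ and equal to $c_1e^{-ah}$ for $h\ge-1$, where $c_1>0$. Choose $D\ge2$ with $4C_0e^{-aD}\le\min\{1,c_1e^{-a}/2\}$. Define $\varphi$ by
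\[
\varphi''(h)=2\chi_1(h+D)-\chi_2(h),\qquad\varphi=0\ \text{ on }(-\infty,-D-1].
\]
Then $0\le\varphi'\le2$, and $\varphi'\ge1$ on $[-D,\infty)$. Write $w=w(b)$. For $h\ge0$, \eqref{mb} gives
\begin{align}\label{above}
\int\varphi''(h+t)m_b(dt)\le4C_0(1+w)e^{-a(h+D)}-\frac{c_1}2e^{-a(h+1)}w\le e^{-ah}.
\end{align}
For $h\le0$, it gives
\begin{align}\label{below}
\int\varphi''(h+t)m_b(dt)\le4C_0(1+w)e^{a(h+D+1)} .
\end{align}
Choose $c_2\in(0,1]$ with $4c_2C_0e^{a(D+1)}\le1-e^{-a}$, and set
\[
G(h)=\varphi(h)+c_2\sum_{i\ge1}k_i\varphi(h-i).
\]
The sum is locally finite. Uniformly in $(k_i)$, the function $G''$ is bounded and $G'$ grows at most linearly. Moreover, $G'(h)\ge1+c_2\sum_{i\le h}k_i$ for $h\ge0$. Hence \eqref{shape} holds.

Let $h\in[j-1,j]$ and $b=b_j$. In \eqref{rep}, apply \eqref{above} to $\varphi(h)$ and to the terms with $i<j$. Apply \eqref{below} to the terms with $i\ge j$, for which $k_i\le k_j$. Since $\gamma(b_j)\le0$ and $G'(h)\ge1$, we obtain
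\[
\cG_{b_j}G(h)\le\gamma(b_j)+\frac1{1-e^{-a}}+k_j(1+w(b_j))\le\frac1{1-e^{-a}}+1-\theta_j.\qedhere
\]
\end{proof}

For $\omega>0$, consider the planar system
\begin{align}\label{planar}
dx_1=\omega x_1dt+u(t)dL(t),\qquad dx_2=\big(\omega|x_1-x_2|-x_2\big)dt .
\end{align}
Its drift $f$ is globally Lipschitz, and $B=(1,0)^\top$. This pair is exponentially controllable at rate $1$, because a deterministic input can enforce $\frac d{dt}(x_1-x_2)=-2(x_1-x_2)$.

\begin{theorem}\label{main}
For a regular L\'evy process $L$, the following statements are equivalent.

(i) $\displaystyle\int_1^\infty p^*(\theta)\frac{d\theta}\theta=\infty$.

(ii) $L$ is universal.

(iii) For every $\omega>0$, there are an initial value with $x_2(0)>0$ and a locally bounded predictable control $u$ for which the solution of \eqref{planar} is bounded on $[0,\infty)$ with positive probability.
\end{theorem}

\begin{proof}
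(i)$\Rightarrow$(ii). Given $\Theta$, let $\theta_0>\Theta+C_*$, $\theta_j=\theta_0e^j$ and $k_j=p^*(\theta_j)/(4e)$. By (i) and monotonicity, all $k_j$ are positive and $\sum_jk_j=\infty$. Lemma \ref{kernel}(i) provides the gains $b_j$ required in Lemma \ref{ladder}. The resulting $G$ satisfies \eqref{speed}, so Lemma \ref{transfer} applies.

(ii)$\Rightarrow$(iii). This follows from the exponential controllability of \eqref{planar}.

(iii)$\Rightarrow$(i). Suppose that the integral is finite. We show that (iii) fails for all large $\omega$. Choose $\theta_0$ so large that $k(h)=p^*(\theta_0e^h)$ satisfies $k(0)<a$ and $2eC_0\int_{-3}^\infty k(t)dt\le\frac12$. Define a convex function $G\in C^2(\R)$ by
\[
G(0)=0,\qquad G'(-\infty)=\frac14,\qquad G''(h)=2eC_0\int_{h-2}^{h-1}k(t)1_{\{t\ge-3\}}dt .
\]
Then $\frac14\le G'\le\frac34$, and $G''(h+t)\ge2eC_0k(h)$ for $h\ge0$ and $|t|\le1$. By Lemma \ref{kernel}(ii),
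\[
\gamma(b)\ge-\theta_0e^h-C_0k(h)(1+w(b)),\qquad h\ge0,\ b\in\R .
\]
Let $0<p\le a/2$. We have $(e^{pG})''=(pG''+p^2G'^2)e^{pG}\ge0$. Keeping only $|t|\le1$ in \eqref{rep} and using \eqref{mb}, we get for $h\ge0$ and all $b$
\begin{align}\label{lower}
e^{-pG(h)}\cG_b(e^{pG})(h)&\ge pG'(h)\gamma(b)+pC_0k(h)w(b)+\frac{p^2w(b)}{32e}\nonumber\\
&\ge-p(\theta_0e^h+C_0)+\frac{p^2w(b)}{100}.
\end{align}

Let $x_2(0)>0$. Then $x_2(t)\ge e^{-t}x_2(0)$ under any control. On the half-plane $x_2>0$, put
\[
h=\log\frac{|x|}{x_2}\ge0,\qquad F(x)=\log x_2+G(h)\le\log|x| .
\]
With $s=x_1/x_2$ we have $e^h=\sqrt{1+s^2}$, and therefore
\begin{align}\label{drift}
f\cdot\nabla F&=(1-G'(h))\frac{f_2(x)}{x_2}+G'(h)\frac{x\cdot f(x)}{|x|^2}\nonumber\\
&\ge\frac\omega4\Big(|s-1|+\frac{s^2}{1+s^2}\Big)-1\ge c_3\omega e^h-1
\end{align}
for an absolute constant $c_3>0$. Fix $\omega$ with $c_3\omega\ge\theta_0+C_0+3$. This choice does not depend on $p$.

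By \eqref{reg}, there is $D_p\ge1$, with $D_p=O(\log(1/p))$ as $p\downarrow0$, such that
\begin{align}\label{cap}
\int_{\Delta_b>D_p}e^{p\Delta_b}d\nu\le Ce^{-aD_p/2}(1+w(b))\le\frac{p^2(1+w(b))}{100},\qquad b\in\R .
\end{align}
Let $R>F(x(0))$. Choose a nondecreasing $\phi\in C^2(\R)$ with $\phi(y)=e^{py}$ for $y\le R+D_p$ and $\phi\le e^{p(R+D_p+1)}$. Put $\Phi=\phi\circ F$.

Take $x$ with $F(x)\le R$ and any $u\in\R$. Put $b=ux_1/|x|^2$. Projecting onto the direction of $x$ gives $|x+uzB|\ge|x||1+bz|$. Hence
\[
\Phi(x+uzB)\ge\phi\big(\log x_2+G(h+\Delta_b(z))\big),
\]
with equality at $z=0$. If $\Delta_b\le D_p$, the right side equals $x_2^pe^{pG(h+\Delta_b)}$. Otherwise it falls short of this value by at most $\Phi(x)e^{p\Delta_b}$. Combining \eqref{lower}--\eqref{cap}, we find
\[
f\cdot\nabla\Phi(x)+\cA[z\mapsto\Phi(x+uzB)](0)\ge p\,\Phi(x)\big[(c_3\omega-\theta_0)e^h-C_0-2\big]\ge p\,\Phi(x).
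\]

Now let $u(t)$ be any locally bounded predictable control, and let $T_R=\inf\{t:F(x(t))>R\}$. By It\^o's formula, $e^{-p(t\wedge T_R)}\Phi(x(t\wedge T_R))$ is a local submartingale. It is bounded, so it is a submartingale. Letting $t\to\infty$, we obtain
\[
\mathbb{P}(T_R<\infty)\ge\exp\big\{-p\big(R+D_p+1-F(x(0))\big)\big\}.
\]
The right side tends to $1$ as $p\downarrow0$. Since $R$ is arbitrary and $F\le\log|x|$, we conclude that $\sup_{t\ge0}|x(t)|=\infty$ a.s.
\end{proof}

The next theorem does not assume regularity. Its proof uses the fact that averaging over the gain produces a regular noise.

\begin{theorem}\label{active}
Let $L$ be any L\'evy process satisfying \eqref{moment}. If
\begin{align}\label{act}
\sigma_0\ne0\qquad\text{or}\qquad\limsup_{r\downarrow0}\,r\,\nu(|z|>r)=\infty,
\end{align}
then $L$ is universal.
\end{theorem}

\begin{proof}
Let $c=q/4$. Let $\tilde L$ be the symmetric L\'evy process with
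\[
\tilde\sigma_0^2=\frac{2\sigma_0^2}{2-c},\qquad\tilde\nu(dz)=|z|^{-1-c}\Big(\int_{|y|\ge|z|}|y|^c\nu(dy)\Big)dz .
\]
Equivalently, for $U\ge0$,
\[
\int U\,d\tilde\nu=\int_0^1\!\!\int[U(by)+U(-by)]\,\nu(dy)\,\frac{db}{b^{1+c}}.
\]
Since $c<q$, we have $\int\min\{z^2,|z|^q\}\tilde\nu(dz)<\infty$. So $\tilde L$ exists and satisfies \eqref{moment}, and it is regular by Lemma \ref{suff}. Tildes will mark the quantities associated with $\tilde L$.

Let $G$ satisfy \eqref{shape}, let $h\ge0$, and put $U(z)=G(h+\log|1+z|)$. Then $|U(z)+U(-z)-2U(0)|\le Ce^{qh}\min\{z^2,|z|^q\}$, where $C$ depends only on $C_*$ and $q$. This bound and Fubini's theorem give
\begin{gather}
|(\cG_b+\cG_{-b})G(h)|\le Ce^{qh}b^q,\qquad0<b\le1,\label{smallb}\\
\tilde\cG_rG(h)=r^c\int_0^r(\cG_b+\cG_{-b})G(h)\frac{db}{b^{1+c}},\qquad r>0.\label{mix}
\end{gather}

For $b>0$, put $v(b)=\tilde\sigma_0^2b^2+\int\min\{b^2z^2,1\}\tilde\nu(dz)$. Then $0<\tilde w(b)\le4v(b)$ and $v(b)\ge\sigma_0^2b^2+\nu(|z|>1/b)$. By \eqref{act}, $v(b)/b$ is unbounded as $b\to\infty$. Let
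\[
J(t)=(1+t)\log(1+t)+(1-t)\log|1-t|,\qquad t\ge0 .
\]
This function is increasing, and
\begin{align}\label{J}
\Big(\frac{J(t)}t\Big)'=-\frac{\log|1-t^2|}{t^2},\qquad\min\{t^2,1\}\le J(t)\le C\min\{t^2,\log(2+t)\}.
\end{align}
By symmetry, $2\tilde\gamma(b)=-\tilde\sigma_0^2b^2+\int\log|1-b^2z^2|\tilde\nu(dz)$. For $R>1$ we have $\int_1^R\big|\log|1-b^2z^2|\big|db\le C_R\min\{z^2,\log(2+|z|)\}$. Thus Fubini's theorem and \eqref{J} give
\begin{align}\label{carleman}
-2\int_1^R\frac{\tilde\gamma(b)}{b^2}db=\tilde\sigma_0^2(R-1)+\int\Big(\frac{J(R|z|)}R-J(|z|)\Big)\tilde\nu(dz)\ge\frac{v(R)}R-C .
\end{align}

Consider the nonincreasing function
\[
k(r)=\min\Big\{1,\ \sup_{b\ge r}\frac{(-\tilde\gamma(b)-\sqrt b)_+}{\tilde w(b)}\Big\}.
\]
We claim that $\int_1^\infty k(r)dr/r=\infty$. Otherwise there is $r_0\ge1$ such that, for $b\ge r_0$, we have $k(b)<1$ and hence $-\tilde\gamma(b)\le\sqrt b+4k(b)v(b)$. Then \eqref{carleman} yields
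\[
\frac{v(R)}R\le C+8\int_{r_0}^R\frac{k(b)}b\,\frac{v(b)}b\,db,\qquad R\ge r_0 .
\]
By Gronwall's inequality $v(R)/R$ is bounded, which is a contradiction.

Let $\theta_0\ge1$, $r_j=(\theta_0e^j)^4$ and $k_j=k(r_j)/2$. By the claim, $k_j>0$ and $\sum_jk_j=\infty$. Choose $b_j\ge r_j$ with $\tilde\gamma(b_j)\le-\sqrt{b_j}-k_j\tilde w(b_j)$. Lemma \ref{ladder}, applied to $\tilde L$, gives a function $G$ satisfying \eqref{shape} with $\tilde\cG_{b_j}G\le C_*-\sqrt{b_j}$ on $[j-1,j]$. For $h$ in this interval, \eqref{smallb} and \eqref{mix} imply
\[
\int_1^{b_j}(\cG_b+\cG_{-b})G(h)\frac{db}{b^{1+c}}\le C_*+Ce^{qh}-b_j^{1/4}\le(C_4-\theta_0)e^j,
\]
where $C_4$ does not depend on $\theta_0$. Since $\int_1^\infty b^{-1-c}db=1/c$, we get for $\theta_0>C_4$
\[
\inf_{b}\cG_bG(h)\le-\frac c2(\theta_0-C_4)e^h,\qquad h\ge0 .
\]
For large $\theta_0$ this is \eqref{speed}, and Lemma \ref{transfer} completes the proof.
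\end{proof}

\begin{remark}
A universal noise achieves as much as any noise can. If some $L$ stabilizes $(f,B)$ at rate $\lambda$, then by \eqref{stab} each $x_0$ has a sample path that satisfies \eqref{weak} with $\lambda_0=\lambda$ and a common $M$. Concatenating the reference paths of Lemma \ref{ref} over intervals of length $T$ shows that $(f,B)$ is exponentially controllable at every rate below $\lambda$. So, for a universal noise, the supremum of the stabilization rates equals the supremum of the open-loop rates.
\end{remark}

\begin{remark}\label{full}
If $p^*(\theta)>0$ for all $\theta$, then $L$ stabilizes every fully actuated pair $(f,I)$ at every rate $\lambda$. To see this, let $\lambda'>\lambda$ and choose $p,b$ with $p(\ell+\lambda')+\psi_p(b)<0$. By Jensen's inequality we may take $p\le q$. With $K(x)=bx$,
\[
|x(\tau)|\le|x_0|\big[|1+bL(\tau)|+\ell\tau e^{\ell\tau}(1+|b|L^*_\tau)\big].
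\]
Let $g(s)\ge s^p$ be a nondecreasing $C^2$ function, constant near $0$ and equal to $s^p$ for $s\ge\delta$, where $\delta<1$. Lemma \ref{small} and $g'(1)=p$ give
\[
\E|x(\tau)|^p\le|x_0|^p\big[1+\tau\cA[g(|1+b\,\cdot|)](0)+p\ell\tau+o(\tau)\big].
\]
The generator term tends to $\psi_p(b)$ as $\delta\downarrow0$. Hence $\E|x(\tau)|^p\le e^{-p\lambda'\tau}|x_0|^p$ for small $\tau$, and \eqref{stab} follows as in Step 4 of Lemma \ref{transfer}.
\end{remark}

\section{Examples}

In this section we apply the test to stable noises and to noises close to the Cauchy process.

\begin{example}
Let $L(1)$ have the stable law $S_\alpha(\sigma,\beta,\mu)$, parametrized as in \cite{Zhang}, with $0<\alpha<2$. Its L\'evy density is $c_\pm|z|^{-1-\alpha}$ for $\pm z>0$, and $\beta=(c_+-c_-)/(c_++c_-)$. The process is regular, and $w(b)\le C|b|^\alpha$ by scaling. For $\alpha<1$ we have the classical integrals
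\[
\int_0^\infty\frac{\log(1+z)}{z^{1+\alpha}}dz=\frac\pi{\alpha\sin\pi\alpha},\qquad\int_0^\infty\frac{\log|1-z|}{z^{1+\alpha}}dz=\frac{\pi\cot\pi\alpha}\alpha .
\]
They remain valid for $\alpha>1$ after the linear term is subtracted from the logarithm. For $\alpha\ne1$ we also have $\sigma^\alpha=-(c_++c_-)\Gamma(-\alpha)\cos\frac{\pi\alpha}2$, and so
\begin{align}\label{gam}
\gamma(b)=\mu b+|b\sigma|^\alpha\Gamma(\alpha)\cos\frac{\pi\alpha}2\Big(1+\beta\operatorname{sgn}(b)\tan^2\frac{\pi\alpha}2\Big).
\end{align}
For $\alpha=1$, scaling gives $\gamma(b)=-(c_+-c_-)b\log|b|+O(|b|)$, and $\gamma(b)=\mu b$ if $\beta=0$. Consequently, $\gamma\ge0$ in the cases
\begin{align}\label{bad}
\alpha=1,\ \mu=\beta=0\qquad\text{or}\qquad\alpha<1,\ \mu=0,\ |\beta|\tan^2\frac{\pi\alpha}2\le1,
\end{align}
and then $p^*\equiv0$ by Lemma \ref{kernel}(i). In all other cases, $\gamma(b)\le-c|b|^\alpha$ for some $c>0$ and all large $|b|$ with $b$ of a suitable sign, so $\inf_\theta p^*(\theta)>0$ by Lemma \ref{kernel}(ii). Thus a stable noise is universal exactly when \eqref{bad} fails.

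In particular, the symmetric Cauchy process is not universal, although $r\nu(|z|>r)$ is then a constant that can be made as large as we please. Hence the infinite limit in \eqref{act} cannot be replaced by a finite lower bound.

For $1<\alpha<2$, the inequality $\theta+\gamma(b)<0$ is the condition of \cite[Theorem 3.1]{Zhang}, except that the term containing $\beta$ has the opposite sign there. The sign in \eqref{gam} can be checked by taking $\beta=1$, $\mu=0$ and $b>0$, for which $\gamma(b)=\int[\log(1+bz)-bz]\nu(dz)<0$.
\end{example}

\begin{example}
Let $\varrho$ be a probability measure on $(0,1]$, and let $L$ be the symmetric pure jump process with
\[
\nu(dz)=z^{-2}\varrho([|z|,1])\,1_{\{|z|\le1\}}dz .
\]
Each such process is a regular martingale with bounded jumps, and its L\'evy density is asymptotic to $z^{-2}$ at the origin. By \eqref{J} and comparison with the Cauchy process,
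\[
\gamma(b)=-\int\frac{J(|b|r)}r\varrho(dr),\qquad w(b)\le C|b| .
\]
Since $J(t)=2\log t+O(1)$ as $t\to\infty$, we have $\gamma(b)\to-\infty$. Thus $p^*(\theta)>0$ for all $\theta$. By Remark \ref{full}, each of these noises stabilizes every fully actuated Lipschitz system, including \eqref{scalar}. Universality, however, depends on $\varrho$.

(i) Let $\varrho$ be the unit mass at $1$, so that $L$ is the truncated Cauchy process. Then $\gamma(b)=-J(|b|)$, and $w(b)\ge c|b|$ for $|b|\ge1$. For large $\theta$, Lemma \ref{kernel}(i) gives
\[
p^*(\theta)\le C\sup\{J(t)/t:\ J(t)\ge\theta\}\le C\theta e^{-\theta/2}.
\]
The integral in \eqref{test} converges. For large $\omega$, every solution of \eqref{planar} with $x_2(0)>0$ is therefore a.s.\ unbounded, whatever locally bounded predictable control is used.

(ii) Let $\varrho$ give mass $2^{-n}$ to $r_n=\exp(-4^n)$, $n\ge1$. Then $\gamma(1/r_n)\le-2^{-n}/r_n$. Lemma \ref{kernel}(ii) gives $p^*(\theta)\ge c2^{-n}$ for $\theta\le2^{-n-1}/r_n$. The integral in \eqref{test} is at least $c2^{-n}(4^n-n-1)$ for every $n$, so $L$ is universal, although \eqref{act} fails.

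Thus two symmetric noises with asymptotically equal L\'evy densities can lie on opposite sides of the test.
\end{example}

\end{document}
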